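\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\let\set\mathbb
\def\gl{\operatorname{GL}}
\def\SL{\operatorname{SL}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Thirteen thousand ways to multiply $3\times3$-matrices, by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heule, Kauers and Seidl used SAT solvers and computer algebra to find more than $13\,000$ schemes
that multiply two $3\times3$-matrices with 23 multiplications, have coefficients in $\{-1,0,1\}$,
and are mutually inequivalent modulo~2. They also found families of schemes with 17 parameters.
We prove both existence results without a computer. Two versions of one identity leave a few small
bilinear problems, whose solutions we count by spanning trees. Four of the 23 products then control
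all equivalences. This gives $13\,032$ such schemes, as well as a manifold of dimension~17 inside
the solution set of the Brent equations.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Two $2\times2$-matrices can be multiplied with seven multiplications \citep{strassen}.
For $3\times3$-matrices, \citet{laderman} found a scheme with~23. Its coefficients are $-1$, $0$
and~$1$, so it can be used over any ring. \citet{johnson} showed that there are infinitely many
schemes of this length if fractions are allowed. Further schemes with coefficients in $\{-1,0,1\}$
were slow to appear, one each being due to \citet{courtois}, \citet{oh} and \citet{smirnov}.

\citet{hks} raised the number of such schemes from four to more than $13\,000$. They spent about
35 years of processor time on a search modulo~2, compared the results by an equivalence algorithm,
and recovered the signs with Gr\"obner bases. They also obtained families with 17 independent
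parameters. Later computations went further. The journal version of their article has more than
$17\,000$ schemes, the collection modulo~2 has grown beyond $64\,000$ \citep{normalform}, and
\citet{perminov} lists $62\,029$ schemes with distinct rank patterns, $21\,585$ of them with
coefficients in $\{-1,0,1\}$. According to a recent preprint of \citet{tomar}, 23 is optimal
modulo~2. Each of these counts rests on a large data set that has to be checked by machine.
The purpose of this article is to prove the original result in a way that can be checked with
pencil and paper.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] There are $13\,032$ schemes for multiplying $3\times3$-matrices with 23 multiplications
whose coefficients belong to $\{-1,0,1\}$ and whose reductions modulo~2 are mutually inequivalent.
\item[(b)] There is a scheme with 23 multiplications whose coefficients are integer polynomials in
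17 parameters and generate, over any field, an extension of transcendence degree~17. The complex
solution set of the Brent equations contains a manifold of dimension~17.
\end{enumerate}
\end{theorem}

The schemes in~(a) work over every ring and are also mutually inequivalent over~$\set Z$. At most
four of them are equivalent modulo~2 to one of the four early schemes, so at least $13\,028$ are new
in the sense of \citet{hks}. We do not claim that they are absent from the collections just
mentioned, and we do not reach the larger counts. As in \citet{hks}, the dimension in~(b) is taken
in the space of all coefficients, without dividing by symmetries.

The proof uses no earlier result on matrix multiplication, but it borrows several ideas.
The identity in Section~\ref{sec:reducing} was obtained by taking apart the family printed in the
appendix of \citet{hks}. It shares products between outputs in the manner of \citet{hopcroft}.
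The elementary exchanges in Section~\ref{sec:counting} are the flips of \citet{flips}, and the link
between spanning trees and coefficients $0,\pm1$ is classical \citep[Chapter~19]{schrijver}.
After assembling the schemes in Section~\ref{sec:assembling}, we separate them in
Section~\ref{sec:separating} by an invariant similar to the incidence graphs of \citet{ballard}.
The family in Section~\ref{sec:parameters} is modelled on the one of \citet{hks}.
What we add is the explicit count, a uniform choice of signs, and one argument that replaces all
pairwise equivalence tests.

\section{Schemes and Their Symmetries}\label{sec:schemes}

Let $a,b,c$ be the rows of the first matrix and $x,y,z$ the columns of the second. The nine
\emph{outputs} are $a\cdot x=a_1x_1+a_2x_2+a_3x_3$, \dots, $c\cdot z$. A \emph{product} consists of
a \emph{left factor}, which is a linear form in the entries of $a,b,c$, times a \emph{right factor},
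which is a linear form in the entries of $x,y,z$. A \emph{scheme} is a list of 23 products together
with an expression of each output as a linear combination of them. The equations which say that
these expressions are correct are the Brent equations \citep{brent}.

We record a scheme as $\sum_{i=1}^{23}A_i\otimes B_i\otimes C_i$. The matrices $A_i$ and $B_i$ hold
the coefficients of the two factors of the $i$th product, arranged like the entries of the input
matrices. The matrix $C_i$ holds the coefficients of this product in the outputs, with rows indexed
by $x,y,z$ and columns by $a,b,c$. Over a ring~$K$, the symmetry group of \citet{degroote} consists
of the maps that first apply one of the six permutations generated by
\[
 A\otimes B\otimes C\mapsto B\otimes C\otimes A
 \qquad\text{and}\qquad
 \tau\colon A\otimes B\otimes C\mapsto B^\top\otimes A^\top\otimes C^\top,
\]
and then $A\otimes B\otimes C\mapsto UAV^{-1}\otimes VBW^{-1}\otimes WCU^{-1}$ with
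$U,V,W\in\gl_3(K)$. Two schemes are \emph{equivalent} if such a map takes the summands of one to
the summands of the other, in some order. Over the field $\set Z_2$, a nonzero summand determines
its three matrices.

\section{Reducing to Small Problems}\label{sec:reducing}

Throughout, we use the vectors
\[
 u=c-b,\qquad m=a+b,\qquad v=z-x,\qquad w=x+y.
\]
The construction has two versions, called type~I and type~II, and it depends on a linear form~$t$
in $a,b,c$. Put $s=a_2+t$. Both types use the products
\begin{alignat*}2
 M_1&=(c_1+u_2)(z_1-v_2), &\qquad M_6&=r\,x_3,\\
 M_2&=(u_3+r)(x_3+z_2-z_1), & M_7&=(u_2-u_3-r)(z_2-z_1),\\
 M_3&=(b_3-c_1-c_2)(v_3-y_2-y_3), & M_8&=b_3(y_2+y_3),\\
 M_5&=u_3v_3, & M_9&=(c_1+c_2)(v_2+v_3-y_2-y_3),
\end{alignat*}
and the \emph{remainders}
\begin{alignat*}2
 R_{bx}&=b_1x_1, &\qquad R_{cx}&=c_1(v_1-v_2),\\
 R_{bz}&=(u_1+u_2)z_1, & R_{cy}&=c_1(y_1-y_2)+(c_3-c_1-c_2)(y_3-v_3).
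\end{alignat*}
The other ingredients depend on the type.
{\small\[
\begin{array}{c|l|l}
 &\text{type I}&\text{type II}\\\hline
 r & a_3-a_2 & a_3+a_1\\
 M_4 & (s+b_3)(y_2-x_3) & (s+b_2-b_3)(x_3+y_2+y_3)\\
 M_{10} & (s+b_2)w_2 & (s+b_2)(w_2+w_3)\\
 M_{11} & s(x_2+x_3) & s\,x_2\\
 M_{12} & (b_2-b_3)y_2 & \text{none}\\\hline
 X & M_{10}-M_4-M_{11}-M_{12} & M_{10}-M_4-M_{11}-M_8\\
 Y & M_4-M_6-M_8 & M_4-M_6\\
 Z & M_8+M_{12} & M_8\\\hline
 R_{ax} & a_1x_1-t(x_2+x_3) & a_1(x_1-x_3)-t\,x_2\\
 R_{ay} & a_1y_1+t(x_3-y_2)+m_3w_3 & a_1(y_1+x_3)-t(x_3+y_2+y_3)\\
 & & \qquad{}+(m_3-m_2)w_3-(b_2-b_3)y_2\\
 R_{by} & b_1y_1 & b_1y_1+(b_2-b_3)y_2\\
 R_{az} & (a_1+a_2)z_1+(a_3+u_3)(z_3+z_2-z_1) & (a_1+a_2)z_2+(a_3+u_3)(z_3+z_2-z_1)
\end{array}
\]}

\begin{lemma}\label{lem:identity}
For both types and every $t$,
\begin{alignat*}2
 a\cdot x&=M_6+M_{11}+R_{ax}, &\qquad b\cdot x&=X+R_{bx},\\
 a\cdot y&=Y+R_{ay}, & b\cdot y&=Z+R_{by},\\
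 a\cdot z&=M_6-M_2-M_5+R_{az}, & b\cdot z&=M_1+M_3+M_8+M_9+X-R_{bz},\\
 c\cdot y&=M_3+M_5+M_8+R_{cy}, & c\cdot x&=M_1+M_2-M_6+M_7+X-R_{cx},
\end{alignat*}
and $c\cdot z=M_1+M_2+M_3+M_5-M_6+M_7+M_8+M_9+X$.
\end{lemma}

\begin{proof}
The formulas for $a\cdot x$, $a\cdot y$ and $b\cdot y$ follow by expanding. So do
\begin{align*}
 X&=b_2x_2+b_3x_3,\\
 M_2+M_5-M_6&=u_3z_3+(u_3+r)(z_2-z_1),\\
 M_3+M_5+M_8&=c_3v_3-(c_1+c_2)(v_3-y_2-y_3).
\end{align*}
These give the formulas for $b\cdot x$, $a\cdot z$ and $c\cdot y$, and also
\[
 u\cdot z=M_2+M_5-M_6+M_7+R_{bz},\qquad c\cdot v=M_3+M_5+M_8+M_9+R_{cx}.
\]
With $p=u_1+u_2$ and $q=v_1-v_2$ we have $M_1=(p+b_1)(q+x_1)$, $R_{bz}=p(v_1+x_1)$ and
$R_{cx}=(u_1+b_1)q$. Hence $R_{bx}+R_{bz}+R_{cx}-M_1=pv_2+u_1q=u_1v_1+u_2v_2$, that is,
\[
 u\cdot v=M_5-M_1+R_{bx}+R_{bz}+R_{cx}.
\]
The last three formulas now follow from $b\cdot z=c\cdot v-u\cdot v+b\cdot x$,
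$c\cdot x=u\cdot z-u\cdot v+b\cdot x$ and $c\cdot z=c\cdot v+c\cdot x$.
\end{proof}

When $X,Y,Z$ are substituted, every $M_i$ has coefficient $0$ or $\pm1$ in every output. (In
type~II, $M_8$ cancels in $b\cdot z$ and $c\cdot z$.) It remains to compute the remainders, with
eleven products in type~I and twelve in type~II.

\section{Counting Solutions}\label{sec:counting}

Given a list of bilinear forms, called \emph{targets}, a \emph{solution} is a set of products of
which every target is a linear combination with coefficients in $\{-1,0,1\}$, and in which no
product is superfluous modulo~2. When we say that there are $n$ solutions, we mean at least $n$
solutions that are distinct modulo~2.

We have two tools. The first is that a sum of two products has the three \emph{splittings}
\begin{equation}\label{eq:split}
 pq+\mu\eps=(p+\mu)q-\mu(q-\eps)=p(q-\eps)+(p+\mu)\eps.
\end{equation}

For the second, call a sequence $(P_1,\dots,P_n)$ of products a \emph{chain} if consecutive members
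have a factor in common, so that $P_i-P_{i+1}$ is again a product. Put $P_0=0$. Consider the graph
on $\{0,\dots,n\}$ that has an edge $\{0,i\}$ with label $P_i$ for each $i\geq1$, and an edge
$\{i,i+1\}$ with label $P_i-P_{i+1}$ for $1\leq i<n$. For $n=1,2,3,4$ it has
\[
 1,\quad 3,\quad 8,\quad 21
\]
spanning trees. The $n$ labels of a spanning tree express every difference $P_i-P_j$ with
coefficients in $\{-1,0,1\}$: follow the path from $i$ to $j$ in the tree.

A \emph{plan} is a list of chains, whose members taken together are linearly independent modulo~2,
such that every target is a sum of differences $P_i-P_j$, at most one from each chain, and such that
the differences used span all members modulo~2. Every choice of one spanning tree per chain then
gives a solution, and different choices give different solutions. Chains of length one are written
without enclosing parentheses. In the plans below, the independence and spanning conditions can be
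read off directly, so we only explain how the targets are obtained.

\begin{lemma}\label{lem:star}
Let $p,p',\mu$ be left factors and $q,q',\eps$ right factors, each triple linearly independent
modulo~2, and let $F=pq+\mu\eps$. The targets $F$, $p'q$, $pq'$, $p'q-pq'$ have 16 solutions with
four products. The target $F$ together with one of $p'q$, $pq'$ has 8 solutions with three products,
and $F$ alone has 3 solutions with two products. Up to sign, all factors are among
\begin{equation}\label{eq:factors}
 p,\ p',\ \mu,\ p+\mu,\ p-p',\ p-p'+\mu
 \qquad\text{and}\qquad
 q,\ q',\ \eps,\ q-\eps,\ q-q',\ q-q'-\eps,
\end{equation}
and a product with left factor $p+\mu$ is never used for $pq'$.
\end{lemma}

\begin{proof}
Take the following plans.
\[
\begin{array}{l|c}
 (p'q,\ pq,\ pq'),\quad \mu\eps & 8\\
 (p'q,\ (p+\mu)q),\quad pq',\quad \mu(q-\eps) & 3\\
 (p(q-\eps),\ pq'),\quad p'q,\quad (p+\mu)\eps & 3\\
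 p'q,\quad pq',\quad (p-p')(q-\eps),\quad (p-p'+\mu)\eps & 1\\
 p'q,\quad pq',\quad (p+\mu)(q-q'),\quad \mu(q-q'-\eps) & 1
\end{array}
\]
The first three use the splittings of~$F$, the fourth splits $F-p'q$, and the fifth splits $F-pq'$.
Each solution has exactly one product that involves both $\mu$ and~$\eps$, and this product tells us
the plan. If $p'q$ is not a target, delete it everywhere and drop the fourth plan. If $pq'$ is not a
target, delete it and drop the fifth. One deletion leaves $3+3+1+1$ solutions, and two leave $1+1+1$.
\end{proof}

The next two lemmas treat $R_{ax},R_{bx},R_{by},R_{ay}$ for $t=0$, first in type~I and then in type~II.

\begin{lemma}\label{lem:square}
The targets $a_1x_1$, $b_1x_1$, $b_1y_1$, $a_1y_1+m_3w_3$ have 165 solutions with five products.
All factors have coefficients in $\{-1,0,1\}$.
\end{lemma}

\begin{proof}
Label the edges of $K_{3,3}$ by the nine products $pq$ with $p\in\{a_1,b_1,-m_1\}$ and
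$q\in\{x_1,y_1,-w_1\}$. At every vertex the three labels add up to zero. Choose one of the 81
spanning trees. Deleting an edge of the tree divides the vertices into two sets. Within one of them,
add the relations at the $p$-vertices and subtract those at the $q$-vertices. This expresses the
label of the deleted edge, with coefficients in $\{-1,0,1\}$, by the labels of the four edges outside
the tree. These four products and $m_3w_3$ therefore form a solution.

Four more plans, with 21 solutions each, are
\begin{alignat*}2
 &(p(y_1-w_3),\ px_1,\ b_1x_1,\ b_1y_1),\quad (p+m_3)w_3 &\qquad&\text{for }p\in\{a_1,m_1\},\\
 &((a_1+m_3)q,\ b_1q,\ b_1x_1,\ a_1x_1),\quad m_3(q-w_3) &&\text{for }q\in\{y_1,w_1\}.
\end{alignat*}
They come from splitting $py_1+m_3w_3$ and $a_1q+m_3w_3$. For $p=a_1$ or $q=y_1$, the chain
contributes $P_2,P_3,P_4,P_1$ to the targets, in some order. For $p=m_1$ or $q=w_1$, it contributes
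$P_2-P_3,P_3,P_4,P_1-P_4$. The product that involves both $m_3$ and $w_3$ distinguishes the five
cases, and $81+4\cdot21=165$.
\end{proof}

\begin{lemma}\label{lem:67}
Let $\mu=m_3-m_2$, $\beta=b_3-b_2$, $\kappa=x_1-x_3$ and $\delta=-y_2$. The targets
\[
 R_{ax}=a_1\kappa,\quad R_{bx}=b_1x_1,\quad R_{by}=b_1y_1+\beta\delta,\quad
 R_{ay}=a_1(w_1-\kappa)+\mu w_3-\beta\delta
\]
have 67 solutions with six products. All factors have coefficients in $\{-1,0,1\}$.
\end{lemma}

\begin{proof}
The sum of the targets is $H=m_1w_1+\mu w_3$. In the following table, $[H]$ stands for the two
products of any one of the three splittings of~$H$.
{\small\[
\begin{array}{r|l|r}
 1&(a_1\kappa,\ a_1w_1,\ b_1w_1,\ b_1x_1),\quad \mu w_3,\quad \beta\delta & 21\\
 2&((a_1+\mu)w_1,\ b_1w_1,\ b_1x_1),\quad a_1\kappa,\quad \mu(w_1-w_3),\quad \beta\delta & 8\\
 3&(b_1w_1,\ b_1x_1),\quad a_1\kappa,\quad m_1(w_1-w_3),\quad (m_1+\mu)w_3,\quad \beta\delta & 3\\
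 4&(b_1w_1,\ b_1x_1),\quad (a_1\kappa,\ a_1(w_1-w_3)),\quad (a_1+\mu)w_3,\quad \beta\delta & 9\\
 5&(b_1w_1,\ b_1x_1),\quad a_1\kappa,\quad (a_1+\mu)(w_1-\kappa),\quad \mu(w_1-\kappa-w_3),\quad \beta\delta & 3\\\hline
 6&(m_1w_1,\ (b_1+\beta)w_1),\quad a_1\kappa,\quad b_1x_1,\quad \mu w_3,\quad \beta(w_1-\delta) & 3\\
 7&((m_1+\mu)w_1,\ (b_1+\beta)w_1),\quad a_1\kappa,\quad b_1x_1,\quad \mu(w_1-w_3),\quad \beta(w_1-\delta) & 3\\
 8&a_1\kappa,\quad b_1x_1,\quad m_1(w_1-w_3),\quad (m_1+\mu)w_3,\quad (b_1+\beta)w_1,\quad \beta(w_1-\delta) & 1\\\hline
 9&(b_1(y_1-\delta),\ -b_1x_1),\quad a_1\kappa,\quad [H],\quad (b_1+\beta)\delta & 9\\
 10&a_1\kappa,\quad b_1x_1,\quad [H],\quad (b_1+\beta)y_1,\quad \beta(y_1-\delta) & 3\\\hline
 11&(a_1\kappa,\ a_1(w_1-\delta)),\quad b_1x_1,\quad m_1w_1,\quad \mu w_3,\quad (a_1-\beta)\delta & 3\\
 12&a_1\kappa,\quad b_1x_1,\quad m_1w_1,\quad \mu w_3,\quad (a_1-\beta)(w_1-\kappa),\quad \beta(w_1-\kappa-\delta) & 1
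\end{array}
\]}%
Up to sign, $R_{ax}$ and $R_{bx}$ appear in every line. The other two targets are obtained as follows.
\begin{itemize}
\item Lines 1--5: $R_{by}=(b_1w_1-b_1x_1)+\beta\delta$ and
 $R_{ay}=(a_1w_1+\mu w_3)-a_1\kappa-\beta\delta$. Lines 1, 2 and 4 use the three splittings of
 $a_1w_1+\mu w_3$. Line~3 writes this form as $H-b_1w_1$ and splits~$H$. Line~5 splits
 $a_1(w_1-\kappa)+\mu w_3$.
\item Lines 6--8: $R_{by}=(b_1+\beta)w_1-\beta(w_1-\delta)-b_1x_1$ and
 $R_{ay}=H-(b_1+\beta)w_1+\beta(w_1-\delta)-a_1\kappa$, with the three splittings of~$H$.
\item Lines 9--10: $R_{by}$ is split, and $R_{ay}=H-R_{by}-b_1x_1-a_1\kappa$.
\item Lines 11--12: $R_{ay}=D+\mu w_3$ and $R_{by}=m_1w_1-b_1x_1-a_1\kappa-D$, where
 \[
  D=a_1(w_1-\delta)-a_1\kappa+(a_1-\beta)\delta=(a_1-\beta)(w_1-\kappa)+\beta(w_1-\kappa-\delta).
 \]
\end{itemize}
The forms $a_1,b_1,\mu,\beta$ and $x_1,y_1,\kappa,w_3,\delta$ are independent modulo~2. In these
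coordinates, each solution has exactly one product that involves both $\mu$ and~$w_3$, and exactly
one that involves both $\beta$ and~$\delta$. This pair determines the plan, so the counts add up,
to~67. The claim on the factors is seen by inspection, using $a_1+\mu-\beta=a_1-a_2+a_3$,
$w_1-\kappa=y_1+x_3$ and $w_1-\kappa-w_3=y_1-y_3$.
\end{proof}

\section{Assembling the Schemes}\label{sec:assembling}

We form five families, named by the type and the value of~$t$. In each of them, the remainders are
divided into three parts that are solved independently. Lemma~\ref{lem:star} is applied with the
following data. A dash means that the corresponding target is absent, and the entries in square
brackets are present only when $t=a_1$.
{\small\[
\begin{array}{l|ccc|ccc}
 & p & p' & \mu & q & q' & \eps\\\hline
 \text{part 1} & c_1 & - & c_3-c_1-c_2 & y_1-y_2 & v_1-v_2 & y_3-v_3\\
 \text{part 2, I} & a_1+a_2 & u_1+u_2 & -a_3-u_3 & z_1 & [-x_2-x_3] & z_1-z_2-z_3\\
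 \text{part 2, II} & a_1+a_2 & - & a_3+u_3 & z_2 & [x_2] & z_3+z_2-z_1\\
 \text{part 3, I} & t & - & m_3 & y_1-y_2+x_3 & x_2+x_3-x_1 & w_3\\
 \text{part 3, II} & a_1 & - & m_2-m_3 & y_1-y_2-y_3 & x_2+x_3-x_1 & -w_3
\end{array}
\]}%

\emph{Part 1} consists of $R_{cy}=F$ and $R_{cx}=pq'$. It takes three products.

\emph{Part 2} consists of $R_{az}=F$ and $R_{bz}$, and also takes three products. In type~I we have
$R_{bz}=p'q$, and in type~II we keep $R_{bz}$ as a product of its own. When $t=a_1$, we have
$M_{11}=\pm pq'$. In this case we remove $M_{11}$ from the fixed products and add it to part~2, which
then takes four products.

\emph{Part 3} consists of $R_{ax},R_{bx},R_{by},R_{ay}$. It takes five products in type~I and six in
type~II. For $t=0$ we use Lemmas~\ref{lem:square} and~\ref{lem:67}. In type~I with
$t\in\{a_1,m_1\}$, we have
\[
 R_{ax}=-pq'+(a_1-t)x_1,\qquad R_{ay}=F+(a_1-t)y_1,\qquad a_1-t\in\{0,-b_1\}.
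\]
In type~II with $t=a_1$, we have $R_{ax}=-pq'$ and $R_{ay}=F-(b_2-b_3)y_2$. In these three cases we
combine the 8 solutions for $F$ and $pq'$ with the 3 solutions from the chain $(b_1x_1,b_1y_1)$, and
in type~II we add the product $(b_2-b_3)y_2$.

Altogether there are $12+3+3+5=23$ products in type~I and $11+3+3+6=23$ in type~II. The numbers of
choices are as follows.
\[
\begin{array}{c|ccc|r}
 \text{family}&\text{part 1}&\text{part 2}&\text{part 3}&\text{schemes}\\\hline
 (\mathrm{I},0) & 8 & 8 & 165 & 10\,560\\
 (\mathrm{I},m_1) & 8 & 8 & 24 & 1\,536\\
 (\mathrm{I},a_1) & 8 & 16 & 24 & 3\,072\\
 (\mathrm{II},0) & 8 & 3 & 67 & 1\,608\\
 (\mathrm{II},a_1) & 8 & 8 & 24 & 1\,536
\end{array}
\]

\begin{lemma}\label{lem:ternary}
All these schemes have coefficients in $\{-1,0,1\}$. Modulo~2, their summands are nonzero, and
different choices within a family give different schemes.
\end{lemma}

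\begin{proof}
The factors of the $M_i$ have coefficients in $\{-1,0,1\}$, and so do the forms~\eqref{eq:factors} in
each row of the first table. Indeed, variables overlap only in the following places. In part~1,
$p+\mu=c_3-c_2$. In part~2, $q-\eps$ is $z_2+z_3$ or $z_1-z_3$. In part~3, the forms
$q-\eps$, $q-q'$, $q-q'-\eps$ are
\[
 y_1-y_2-y_3,\ \ w_1-w_2,\ \ w_1-w_2-w_3
 \qquad\text{or}\qquad
 y_1-y_2+x_3,\ \ w_1-w_2-w_3,\ \ w_1-w_2.
\]

By Lemma~\ref{lem:identity}, each output is a signed sum of distinct fixed products and of at most
one target from each of the small problems we have solved. The only place where this needs a comment
is $b\cdot z$ in family $(\mathrm I,a_1)$. It contains $-R_{bz}-M_{11}=-(p'q-pq')$, and this is a
target in Lemma~\ref{lem:star}. So the coefficients in the outputs belong to $\{-1,0,1\}$ too.
The targets that occur in the outputs span all targets, so no product is superfluous modulo~2.

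Modulo~2, the left factors in the three parts lie in
\[
 \langle c_1,c_2+c_3\rangle,\qquad \langle a_1+a_2,a_3+u_3,u_1+u_2\rangle,\qquad
 \langle a_1,b_1,m_3\rangle\ \text{ or }\ \langle a_1,b_1,m_2+m_3,b_2+b_3\rangle,
\]
respectively. Spaces that belong to different parts meet only in~$0$. After removing the fixed
products from a scheme, we can therefore recover the solution of each part. For $t\neq0$, the
products of part~3 that come from the chain $(b_1x_1,b_1y_1)$ are those with left factor~$b_1$.
\end{proof}

\section{Telling the Schemes Apart}\label{sec:separating}

In this section everything is taken modulo~2. The rank of a factor is the rank of its coefficient
matrix. It is one exactly when the factor is a nonzero combination of the entries of a single vector,
such as $a$, $a+u$ or~$w$.

\begin{lemma}\label{lem:big}
In each of our schemes, every summand other than those of $M_1,\dots,M_4$ contains a matrix of rank one.
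\end{lemma}

\begin{proof}
If a product is used only for outputs in one column, its matrix $C_i$ has rank one. In our
applications of Lemma~\ref{lem:star}, all left factors in~\eqref{eq:factors} have rank one, except
possibly $p+\mu$. A product with this left factor is used only for $F$ and $p'q$, and these occur in
one column of outputs. Every other product has a factor of rank one, apart from
$(a_1+\mu)(w_1-\kappa)$ and $(a_1-\beta)(w_1-\kappa)$ in Lemma~\ref{lem:67}. These two are used only
for $a\cdot y$ and $b\cdot y$.
\end{proof}

The products $M_1,\dots,M_4$ are used for the following outputs:
\begin{alignat*}2
 M_1&:\ b\cdot z,\ c\cdot x,\ c\cdot z; &\qquad M_2&:\ a\cdot z,\ c\cdot x,\ c\cdot z;\\
 M_3&:\ b\cdot z,\ c\cdot y,\ c\cdot z; & M_4&:\ a\cdot y,\ b\cdot x,\ b\cdot z,\ c\cdot x,\ c\cdot z.
\end{alignat*}
All twelve matrices of these four summands have rank two. By Lemma~\ref{lem:big}, every equivalence
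between two of our schemes therefore permutes these summands. Since the left factor of $M_4$ is
different in all five families, it also follows that no scheme belongs to two families.

A matrix $N$ of rank two has a unique nonzero row vector $\ell(N)$ with $\ell(N)N=0$ and a unique
nonzero column vector $\rho(N)$ with $N\rho(N)=0$. We list these vectors in three blocks, according
to which of $U,V,W$ acts on them.
\[
\begin{array}{c|cc|cc|cc}
 &\multicolumn{2}{c|}{U}&\multicolumn{2}{c|}{V}&\multicolumn{2}{c}{W}\\
 i&\ell(A_i)&\rho(C_i)&\ell(B_i)&\rho(A_i)&\ell(C_i)&\rho(B_i)\\\hline
 1&100&100&001&001&010&010\\
 2&011&010&110&\xi&010&010\\
 3&100&100&100&110&100&101\\
 4&001&011&100&\eta&101&001
\end{array}
\]
Only $\xi$ and $\eta$ depend on the family:
\[
\begin{array}{c|ccccc}
 &(\mathrm I,0)&(\mathrm I,m_1)&(\mathrm I,a_1)&(\mathrm{II},0)&(\mathrm{II},a_1)\\\hline
 \xi&100&100&100&010&010\\
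 \eta&100&111&110&100&111
\end{array}
\]
The matrix $U$ acts on its block by $\ell\mapsto\ell U^{-1}$ and $\rho\mapsto U\rho$, and likewise
for $V$ and~$W$. The cyclic permutation of the factors rotates the blocks. The map $\tau$ exchanges
the outer blocks and swaps $\ell$ with $\rho$ in every block.

\begin{lemma}\label{lem:rigid}
An equivalence class contains at most two of our schemes. If it contains two, both belong to family
$(\mathrm I,0)$.
\end{lemma}

\begin{proof}
Let a symmetry take $S$ to $S'$, where both are among our schemes. For each block, count the pairs
$(i,j)$ such that the $i$th vector $\ell$ and the $j$th vector $\rho$ satisfy $\ell\rho=1$. The
symmetry can only permute these three counts. They are $6$ for both outer blocks, and $9,9,8,7,7$ for
the middle block in the five families. So the middle block stays in place, and the permutation part
of the symmetry is the identity or~$\tau$.

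In the first block, only rows 1 and 3 coincide, and in the last block only rows 1 and~2. If the
permutation part is the identity, each $M_i$ with $i\leq4$ must therefore go to~$M_i$. Then $U$ fixes
the vectors $\rho(C_i)$, $V$ fixes the $\ell(B_i)$, and $W$ fixes the $\rho(B_i)$. Each of these three
sets spans $\set Z_2^3$. Hence $U=V=W=I$ and $S=S'$.

If the permutation part is~$\tau$, then $M_1$ and $M_4$ keep their places while $M_2$ and $M_3$ are
exchanged. The equality $\ell(B_3)=\ell(B_4)$ in $S$ becomes $\xi=\eta$ in~$S'$, so $S'$ belongs to
family $(\mathrm I,0)$. The inverse symmetry shows the same for~$S$. Finally, if two symmetries of this
kind take $S$ to $S'$ and to $S''$, then $S'$ and $S''$ are related by a symmetry with trivial
permutation part, so $S'=S''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemmas~\ref{lem:ternary} and~\ref{lem:rigid}, our schemes represent at least
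\[
 \tfrac12\cdot10\,560+1\,536+3\,072+1\,608+1\,536=13\,032
\]
equivalence classes modulo~2.
\end{proof}

\section{A Family with 17 Parameters}\label{sec:parameters}

The splittings~\eqref{eq:split} have a continuous version. For a $2\times2$-matrix $N$ of
determinant one,
\[
 pq+\mu\eps=\bigl((p,\mu)N\bigr)\bigl(N^{-1}(q,\eps)^\top\bigr)
\]
is a sum of two products, which we call the \emph{$N$-splitting}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $M_1,\dots,M_{12}$ of type~I with $t=0$. For scalars $\lambda_1,\dots,\lambda_5$ and matrices
$N_1,\dots,N_4\in\SL_2$, add the following eleven products:
\begin{itemize}
\item $c_1(v_1-v_2)$ and the $N_1$-splitting of
 $c_1\bigl(y_1-y_2+\lambda_1(v_1-v_2)\bigr)+(c_3-c_1-c_2)(y_3-v_3)$;
\item $(u_1+u_2)z_1$ and the $N_2$-splitting of
 $\bigl(a_1+a_2+\lambda_2(u_1+u_2)\bigr)z_1+(a_3+u_3)(z_3+z_2-z_1)$;
\item $b_1(y_1+\lambda_3x_1)$, the two entries of $(a_1,b_1)N_3$ each multiplied by $x_1$, and the
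 $N_4$-splitting of $(a_1+\lambda_4b_1)(y_1+\lambda_5x_1)+m_3w_3$.
\end{itemize}
The first group gives $R_{cx}$ and $R_{cy}$, and the second gives $R_{bz}$ and $R_{az}$. The third
gives in turn $a_1x_1$ and $b_1x_1$, then $b_1y_1$, and then $a_1y_1+m_3w_3$. No division is needed,
so by Lemma~\ref{lem:identity} we have a scheme whose coefficients are integer polynomials in the
$\lambda_i$ and the entries of the~$N_j$.

Conversely, the parameters are integer polynomials in the coefficients of the scheme. Each $N_j$ is
read off from the corresponding two left factors, using the coefficients of $c_1,c_3$ for $N_1$, of
$a_1,b_1$ for $N_3$, and of $a_1,a_3$ for $N_2$ and~$N_4$. Undoing the splittings then reveals the
$\lambda_i$. Thus $\set C^5\times\SL_2(\set C)^4$, a manifold of dimension $5+4\cdot3=17$, is embedded
in the solution set of the Brent equations. To obtain 17 free parameters, put
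\[
 N_j=\begin{pmatrix}1&e_j\\0&1\end{pmatrix}
     \begin{pmatrix}1&0\\f_j&1\end{pmatrix}
     \begin{pmatrix}1&g_j\\0&1\end{pmatrix}
    =\begin{pmatrix}1+e_jf_j&e_j+g_j+e_jf_jg_j\\f_j&1+f_jg_j\end{pmatrix}.
\]
The indeterminates $e_j,f_j,g_j$ are rational functions of the entries of $N_j$. Over any field, the
coefficients of the scheme therefore generate the field of rational functions in all 17 parameters.
\end{proof}

\section{Concluding Remarks}

The tables in the 2019 version of \citet{hks} also add up to $13\,032$ schemes. This is a coincidence,
and we do not claim that the two lists represent the same classes. Our number is only a lower bound,
since we have made no attempt to find all solutions of the small problems.

In the family of Section~\ref{sec:parameters}, four of the 17 dimensions only move scalars between the
three matrices of a summand, through right multiplication of the $N_j$ by diagonal matrices. The same
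is true of the family printed by \citet{hks}. We have not determined the dimension of the solution set
modulo scalings and symmetries. It would also be interesting to know whether a few more identities like
Lemma~\ref{lem:identity} account for the rest of the more than $64\,000$ classes known modulo~2.

\end{document}
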